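# Mode Consensus Under Arbitrary Switching: A Sharp Gain Threshold and Algorithms Without a Size Bound

Claude

*Autonomous unpublished manuscript*

**Abstract—** In mode consensus, $N$ agents must agree on their most frequent attribute. Huang, Shim, Yu and Anderson solve this problem in finite time on a fixed undirected graph, using one distinguished agent, a known bound $\bar N\ge N$, and a coupling gain of at least $\bar N^3$. Their product of overall gain and convergence time is of order $\bar N^4\ln\bar N$. We keep the distinguished agent and let the graph switch arbitrarily, provided that it is strongly connected at every instant. On balanced digraphs, the exact coupling threshold of their protocol is $\bar N(\bar N-1)$, and its best gain–time product is $\Theta(\bar N^3\ln\bar N)$. On undirected graphs, a new time-invariant, locally Lipschitz protocol needs no size bound and finishes by a prescribed time $T$. After an initial transient, its gain is $O(N^2\ln^2N/T)$. A further protocol meets a prescribed time on general digraphs when agents know their out-degrees, though without a polynomial gain bound. Finally, identical locally Lipschitz agents with robust outputs cannot meet a size-independent deadline on switching networks.

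**Index Terms—** Consensus, Mode computing, Blended dynamics, Switching networks, Plug-and-play

## I. Introduction

Votes, labels and other categorical data have no average, and their usual summary is the mode. A network can find the mode by counting the holders of each attribute. The counts must be exact, since one agent can decide the outcome. If agents may join or leave, the counts must also recover without a coordinated reset.

Ref. [1] computes the mode by aggregation along a spanning tree. The work closest to ours is Ref. [2], which adapts the blended-dynamics size estimator of [3]. Its Theorem 1 states that, on a fixed connected undirected graph, protocol (1) below with $\gamma\ge\bar N^3$ and initial states in $[-\frac12,\bar N+\frac12]$ gives exact rounded counts after the time
$$\frac{4\bar N}{h}\ln\frac{4(\bar N+1)\sqrt{\bar N}}{2-\sqrt2}.$$
Directed graphs, faster higher-order protocols and the removal of $\bar N$ are left open there. Related developments include a branch-and-bound mode algorithm [4] and a discrete-time design framework [5]. Ref. [6] estimates the size of a fixed undirected network without knowing $\bar N$, but its guaranteed rate requires gains that depend on the network. Ref. [7] reaches a neighborhood of consensus in fixed time without global information, but does not address counting. In synchronous rounds, switching digraphs with a leader and known out-degrees can be counted in $2N-1$ rounds [8]. That algorithm stores a history whose size grows with $N$, whereas our agents integrate differential equations of fixed dimension.

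This paper sharpens Theorem 1 of [2] and treats the three open directions. All our protocols use one distinguished agent and require strong connectivity at every instant. First, we find the exact coupling threshold of the original protocol and show that switching among balanced digraphs does not raise it. Second, on undirected graphs we beat every tuning of that protocol by a factor of order $N/\ln N$ in gain–time product, with no size bound and with a prescribed convergence time. Third, we obtain a prescribed time on general digraphs with known out-degrees.

Several ingredients are borrowed. Sums over the largest states appear in the analysis of cut-balanced consensus [9], and our comparison lemma is a discrete relative of symmetrization [10]. Scheduling gains by a size estimate is done in [6]. Periodic restarts, and counting by averaging the indicator of a leader, appear in [11]. The directed protocol combines the transfer of mass to a leader [12], barrier gains as in funnel control [13], and max-consensus with leakage [14].

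Section II fixes the setting. Section III analyzes the original protocol, and Section IV presents the new ones. Section V evaluates the bounds, and Section VI concludes. The convergence proofs are in the Appendix.

## II. Notation and Preliminaries

### A. Underlying network

The agents form the set $\mathcal V=\{1,\dots,N\}$, $N\ge2$. They communicate over an unweighted digraph $\mathcal G(t)$ without self-loops. Agent $i$ has in-neighbor set $\mathcal N_i(t)$ and out-degree $d_i(t)$. The graph is *balanced* if $d_i=|\mathcal N_i|$ for all $i$. Undirected graphs are balanced.

**Assumption 1.** $\mathcal G(t)$ is measurable in $t$ and strongly connected for every $t$.

Solutions are understood in the sense of Carathéodory. As in [2], agent 1 runs its own law, and we call it the *leader*. Put $\delta_1=1$ and $\delta_i=0$ for $i\ne1$. We write $\langle\cdot\rangle$ for rounding and $(s)_+=\max\{s,0\}$.

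### B. The problem of interest

**Assumption 2.** Each agent has an attribute $a_i$ in a finite ordered set $\Omega$ known to all agents, with $|\Omega|\ge2$.

Fix $a\in\Omega$. Let $b_i=1$ if $a_i=a$ and $b_i=0$ otherwise. The frequency of $a$ is $F=\sum_ib_i$, and a *mode* is an attribute of largest frequency.

For a protocol $\dot\xi_i=G_i(\xi_i)+\sum_{j\in\mathcal N_i}H_i(\xi_i,\xi_j)$, the *gain* on a set of states is the largest Lipschitz constant of the maps $G_i$ and $H_i$, in any one argument, on that set. Rescaling time trades gain against convergence time, so we compare protocols by the product of the two.

### C. Plug-and-play

Following [2], a protocol is *plug-and-play ready* if it recovers from changes of membership or attributes when only the joining agents are initialized, each from local data. The theorems below concern an interval of constant membership and attributes that starts at $t=0$. Edges may keep changing throughout.

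## III. Direct Mode Consensus Algorithm

The counting protocol of [2] is
$$\dot y_i=h\Big[b_i-\delta_iy_i+\gamma\sum_{j\in\mathcal N_i}(y_j-y_i)\Big],\qquad h,\gamma>0.\tag{1}$$
For $\gamma\ge1$ its gain is $h\gamma$. Let $\bar N\ge N$ and $\mathcal K=[-\frac12,\bar N+\frac12]$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal G(t)$ be balanced for all $t$.*

*(i) With $\theta=N(N-1)/(2\gamma)$ and $M=\max_i|y_i(0)-F|$, every solution of (1) satisfies*
$$|y_i(t)-F|\le\theta+\Big(1+\frac\theta N\Big)Me^{-ht/(N+\theta)}.\tag{2}$$
*Hence, if $\gamma>\bar N(\bar N-1)$, then $\langle y_i\rangle=F$ after a finite time.*

*(ii) If $\gamma\ge2\bar N(\bar N-1)$ and all $y_i(0)\in\mathcal K$, then*
$$\langle y_i(t)\rangle=F\qquad\text{for all } i \text{ and all } t\ge\frac{\bar N+1/4}{h}\ln(4\bar N+4).$$

*(iii) Consider the fixed undirected path of $\bar N$ agents with the leader at one end. Suppose that $\langle y_i(t)\rangle=F$ for all $i$, all $t>T$, all attribute assignments and all initial states in $\mathcal K$. Then*
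$$\gamma\ge\bar N(\bar N-1),\qquad T\ge\frac{\bar N}{h}\ln(2\bar N+1).$$

The proof is in Appendix B. The mode is obtained from the counts as in [2].

> **Algorithm 1** (run at every agent $i$)
>
> 1. For each $a\in\Omega$, run a counting protocol, and call its output $y_i^a$.
> 2. Return the first attribute in $\Omega$ that maximizes $\langle y_i^a\rangle$.

**Remark 1.** By (ii) and (iii), the best worst-case value of $h\gamma T$ for (1) is $\Theta(\bar N^3\ln\bar N)$. A smaller order requires a different protocol.

## IV. Mode Consensus Algorithms Without a Size Bound

Both protocols in this section contain a local state that would leave its domain within a fixed time if the leader were absent. The leader stops this growth, and the effort required reveals the order of $N$.

### A. Algorithm with nearly quadratic gain for undirected networks

The error $\theta$ in (2) arises because (1) injects and mixes data at the same time. We separate these operations with an oscillator. Define
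$$r(s)=\big(1+(\ln s)_+\big)^2,\qquad \chi_l(\omega)=\min\big\{1,(3-4|\omega-\zeta^l|)_+\big\},\quad l=1,2,3,$$
where $\omega\in\mathbb C$, $\zeta=e^{2\pi\mathbf i/3}$ and $\mathbf i=\sqrt{-1}$. Agent $i$ runs
$$\dot x_i=h\,x_ir(x_i)\Big[1-\delta_ix_i+4\sum_{j\in\mathcal N_i}(x_j^2-x_i^2)\Big],\tag{3a}$$
$$\dot\omega_i=h\Big[\mathbf i\,\omega_i+(1-\delta_i)\sum_{j\in\mathcal N_i}g_{ij}(\omega_j-\omega_i)\Big],\tag{3b}$$
$$\dot p_i=h\Big[\chi_1(\omega_i)\rho_i(b_i-p_i)+\sum_{j\in\mathcal N_i}\chi_2(\omega_i)\chi_2(\omega_j)g_{ij}(p_j-p_i)\Big],\tag{3c}$$
$$\dot q_i=h\,\chi_3(\omega_i)\rho_i(p_i-q_i),\tag{3d}$$
where
$$n_i=4x_i,\qquad\rho_i=8\ln n_i,\qquad g_{ij}=n_i^2\rho_i+n_j^2\rho_j.$$
It also runs a copy $(p_i^0,q_i^0)$ of (3c)–(3d) with $\delta_i$ in place of $b_i$. Its output is $y_i=q_i/q_i^0$, taken as $0$ when $q_i^0=0$.

A state is *admissible* if $x_i\ge1$, $|\omega_i|\le1$, $|\omega_1|=1$ and $p_i,q_i,p_i^0,q_i^0\in[0,1]$.

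**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal G(t)$ be undirected for all $t$. For every $N\ge2$, $h>0$ and admissible initial state, the solution of (3) exists for all $t\ge0$, is bounded, remains admissible, and satisfies*
$$|y_i(t)-F|\le\tfrac13\qquad\text{for all } i \text{ and all } t\ge21/h.$$
*Moreover, $x_i(t)\le2N$ for $t\ge1/h$, and for all $t\ge0$ if every $x_i(0)\le N$. On admissible states with $x_i\le2N$, the gain of (3) is at most $ChN^2\ln^2N$ for an absolute constant $C$.*

The proof is in Appendix C. With $h=21/T$, Algorithm 1 returns the mode from time $T$ on. Only $(p_i,q_i)$ is repeated for each attribute, so an agent keeps $2|\Omega|+5$ real states.

**Remark 2.** The gain–time product is $O(N^2\ln^2N)$ in the actual size $N$. For comparison, ordinary Laplacian averaging with unit weights has a time constant of order $N^2$ on a fixed path. We do not claim optimality among all protocols.

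### B. Algorithm for directed networks

Without balance, diffusive coupling no longer conserves sums. We therefore let agents forward mass from stores of small capacity until it reaches the leader. Put
$$\Phi(m,c)=\frac1{c-m}-\frac1c,\qquad0\le m<c.$$
Every agent runs
$$\dot m_i=h\Big[1-\delta_im_i+\sum_{j\in\mathcal N_i}f_j-d_if_i\Big],\qquad
\dot v_i=h\Big[b_i-\delta_iv_i^2+\sum_{j\in\mathcal N_i}w_j-d_iw_i\Big].\tag{4a}$$
The leader sets $f_1=w_1=0$, $n_1=1+6m_1$ and $y_1=v_1^2$. Each agent $i\ne1$ sets $f_i=\Phi(m_i,\frac14)$ and $w_i=\Phi(v_i,(4n_i)^{-2})$, and runs
$$\dot n_i=h\Big[1-n_i+5\sum_{j\in\mathcal N_i}n_j^2(n_j-n_i)_+\Big],\qquad
\dot y_i=h\Big[-y_i^2+24n_i^4\sum_{j\in\mathcal N_i}(y_j-y_i)_+\Big].\tag{4b}$$
A state is *admissible* if all its entries are nonnegative and, for $i\ne1$, we have $m_i<\frac14$, $n_i\ge1$ and $v_i<(4n_i)^{-2}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let each agent know its current out-degree. For every $N\ge2$, $h>0$ and admissible initial state, the solution of (4) exists for all $t\ge0$ and remains admissible. All states and all flows $f_i,w_i$ are bounded, and*
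$$|y_i(t)-F|\le\tfrac13\qquad\text{for all } i \text{ and all } t\ge8/h.$$

The proof is in Appendix D. Its bounds on the flows are not polynomial in $N$. Some out-degree information is known to be necessary for counting in anonymous directed broadcast networks [15, Sec. 3.3].

**Remark 3.** Admissibility constrains each agent separately and is preserved in time. Thus (3) and (4) are plug-and-play ready as long as the leader stays. Their outputs are correct from $21/h$ and $8/h$, respectively, after the latest change of membership or attributes, however closely the earlier changes were spaced. There is one cost: a group cut off from the leader leaves its state domain in finite time if it keeps running. As in [2], such agents count as having left. They must be stopped, and must rejoin with admissible states.

### C. Need for a distinguished agent

Suppose that, on undirected rings, all agents run the same law $\dot\xi_i=G(a_i,\xi_i,\xi_j,\xi_k)$, where $j$ and $k$ are the current neighbors of $i$. Let $G$ be symmetric in its last two arguments and locally Lipschitz on an open, finite-dimensional state space. Let $\xi_i(0)$ depend only on $a_i$, and let the output be $o(\xi_i)\in\Omega$.

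Call $T$ a *robust deadline* if, on every switching ring, the solution exists on $[0,T]$ and $o$ equals one common mode on a neighborhood of every $\xi_i(T)$. The error bound $\frac13$ gives the protocols of Theorems 2 and 3 a margin of this kind.

**Theorem 4.** *No such leaderless protocol has a robust deadline.*

*Proof.* Suppose $T$ is one, and take distinct $a,b\in\Omega$. On the fixed ring $a,b,a,b$ we have $\xi_i=\psi_{a_i}$, where
$$\dot\psi_a=G(a,\psi_a,\psi_b,\psi_b),\qquad\dot\psi_b=G(b,\psi_b,\psi_a,\psi_a).$$
Without loss of generality, the output at time $T$ is $a$. Choose $\varepsilon>0$ so that $o=a$ within $\varepsilon$ of $\psi_a(T)$ and $\psi_b(T)$, and so that the closed $\varepsilon$-neighborhood of both trajectories lies in the state space. On that neighborhood, let $B$ bound $|G|$ and let $L$ be a Lipschitz constant of $G$ in the maximum norm.

Now take $R\ge2$ agents with attribute $a$ and $R+1$ with attribute $b$. Split $[0,T]$ into $R+1$ equal intervals. In the $l$-th interval, let attributes alternate around the ring, except that the $b$-agents numbered $l$ and $l+1$ modulo $R+1$ are adjacent. Each agent has a neighbor of its own attribute for a total time of at most $2T/(R+1)$. As long as $e=\max_i|\xi_i-\psi_{a_i}|\le\varepsilon$, it follows that
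$$e(t)\le L\int_0^te(s)\,ds+\frac{4BT}{R+1}.$$
For large $R$, Grönwall's inequality gives $e<\varepsilon$ on $[0,T]$. All agents then output $a$, although $b$ is the only mode. ∎

## V. Numerical Comparison

The table evaluates the bounds for (1) at $\bar N=40$ and $h=10^3$, the values used in the first simulation of [2]. The entries come from the formulas, not from simulations.

| | $\gamma$ | $T$ | $h\gamma T$ |
|---|---|---|---|
| Sufficient, [2, Theorem 1] | 64000 | 1.197 | $7.7\times10^7$ |
| Sufficient, Theorem 1(ii) | 3120 | 0.205 | $6.4\times10^5$ |
| Necessary, Theorem 1(iii) | 1560 | 0.176 | $2.7\times10^5$ |

The constants in (3) were chosen for a short proof. At this size, the retuned protocol (1) is cheaper. Protocol (3) is preferable when $N$ is very large or no tight bound on it is available.

## VI. Conclusion

The coupling threshold of the protocol of [2] is $\bar N(\bar N-1)$, even on arbitrarily switching, strongly connected balanced digraphs. With the same single leader, the size bound can be dropped and the convergence time prescribed. This takes nearly quadratic gain on undirected graphs, and it remains possible on strongly connected digraphs with known out-degrees.

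Open questions include whether polynomial gains suffice on unbalanced digraphs, and whether these guarantees can be combined with the state reductions of [2] for frequent modes.

## Appendix

All vector fields are locally Lipschitz, uniformly in $t$, so solutions exist locally and are unique. The non-strict admissibility constraints are preserved because, for every graph, the vector field does not point outward where they are active. The leader's oscillator preserves $|\omega_1|=1$. By rescaling time, we take $h=1$ throughout.

### A. A comparison lemma

**Lemma 1.** *Let $J\subseteq\mathcal V$. Let $z_i$ $(i\in J)$ and $u_1,\dots,u_{|J|}$ be locally absolutely continuous on $[t_0,t_1)$, with $z_i(t_0)\le u_k(t_0)$ for all $i,k$. Call a nonempty set $S\subseteq J$ of size $k$ critical at time $t$ if*
$$z_i\ge u_k\ \ (i\in S),\qquad z_j\le u_{k+1}\ \ (j\in J\setminus S),\qquad\sum_{i\in S}z_i>\sum_{l\le k}u_l.$$
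*Suppose that, for almost every $t$, every critical set satisfies $\sum_{i\in S}\dot z_i\le\sum_{l\le k}\dot u_l$. Then $z_i\le u_1$ on $[t_0,t_1)$ for all $i\in J$.*

*Proof.* Let $W_S=\sum_{i\in S}z_i-\sum_{l\le|S|}u_l$ and $W=\max_SW_S$, the empty set included. Then $W$ is locally absolutely continuous, $W\ge0$ and $W(t_0)=0$. For almost every $t$, all these functions are differentiable. At such a time $\dot W=\dot W_S$ for every maximizer $S$, because $W-W_S$ has a minimum there.

If $W>0$, a maximizer is nonempty. Deleting or adding one element cannot increase $W_S$, so the maximizer is critical. Thus $\dot W\le0$ almost everywhere on $\{W>0\}$, and $W\equiv0$. Singletons give the claim. ∎

Changing signs gives a *lower version*, in which all inequalities between the $z$'s and the $u$'s are reversed. Below, $k$ always denotes the size of the critical set.

We also need a cut estimate. Let the graph be balanced and strongly connected, and let $\emptyset\ne S\ne\mathcal V$. If $z_i\ge A\ge B\ge z_j$ for all $i\in S$ and $j\notin S$, then
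$$\sum_{i\in S}\sum_{j\in\mathcal N_i}(z_j-z_i)\le-(A-B).\tag{5}$$
Indeed, by balance, the left side is the sum of the senders' values over edges entering $S$, minus the same sum over edges leaving $S$. The two edge sets have equal size and are nonempty. For $S=\mathcal V$ the left side is zero. For lower bounds we apply (5) to $-z$.

### B. Proof of Theorem 1

(i) Put
$$E=Me^{-t/(N+\theta)},\qquad c_k=\frac1\gamma\sum_{l=k}^{N-1}l,\qquad c_k'=\frac1\gamma\sum_{l=k}^{N-1}(N-l).$$
Then $c_1=c_1'=\theta$ and $c_N=c_N'=0$.

For the upper bound, take $u_k=F+c_k+(1+c_k/N)E$. Since $c_k\le\theta$, we have $\dot u_k\ge-E/N$. Let $S$ be critical for $y$. If $k<N$, then $y_i\ge0$ on $S$, and (5) gives
$$\sum_{i\in S}\dot y_i\le k-\gamma(u_k-u_{k+1})=-kE/N.$$
If $k=N$, the sum equals $F-y_1\le-E$. Lemma 1 yields $y_i\le u_1$.

For the lower bound, take $u_k=F-c_k'-(1+c_k/N)E$, so that $\dot u_k\le E/N$. On a critical set, $y_i\le F$. Hence
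$$\sum_{i\in S}(b_i-\delta_iy_i)\ge\sum_{i\in S}b_i-F\ge-(N-k).$$
If $k<N$, it follows that
$$\sum_{i\in S}\dot y_i\ge-(N-k)+\gamma(u_{k+1}-u_k)=kE/N.$$
If $k=N$, the sum equals $F-y_1\ge E$. Thus $y_i\ge u_1$, which proves (2).

(ii) Here $\theta\le\frac14$, $\theta/N\le1/(4\bar N)$ and $M\le\bar N+\frac12$. Hence $(1+\theta/N)M<\bar N+1$, and the right side of (2) is below $\frac12$ from the stated time on.

(iii) Number the agents along the path. The system is $\dot y=b-Ay$, where $A=\gamma L+\operatorname{diag}(\delta_i)$ is positive definite and $L$ is the Laplacian.

For $b=\mathbf 1$, the solution converges to the equilibrium given by $y_1=\bar N$ and $\gamma(y_{i+1}-y_i)=\bar N-i$. The last agent has limiting error $\bar N(\bar N-1)/(2\gamma)$, which must be at most $\frac12$.

For $b=0$ and $y(0)=(\bar N+\frac12)\mathbf 1$, apply Jensen's inequality in an eigenbasis of $A$. Since $\mathbf 1^TA\mathbf 1=1$,
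$$\max_iy_i(t)\ge\big(\bar N+\tfrac12\big)\frac{\mathbf 1^Te^{-At}\mathbf 1}{\bar N}\ge\big(\bar N+\tfrac12\big)e^{-t/\bar N}.$$
This must be at most $\frac12$ for all $t>T$, which gives the bound on $T$. ∎

### C. Proof of Theorem 2

**Lemma 2.** *The solution of (3a) is global and bounded. It satisfies $x_i\le2N$ for $t\ge1$, and for $t\ge0$ if all $x_i(0)\le N$. It satisfies $x_i\ge N/4$ for $t\ge7$.*

*Proof.* The function $\mu(x)=\int_1^x\frac{d\sigma}{\sigma r(\sigma)}$ is strictly increasing, and
$$\frac d{dt}\mu(x_i)=1-\delta_ix_i+4\sum_{j\in\mathcal N_i}(x_j^2-x_i^2).$$
We apply Lemma 1 to $\mu(x_i)$ and $\mu(u_k)$, and (5) to the values $x_i^2$.

*Upper bound.* Let $\dot s=s(1-s/N)$ with $s(0)=\max\{N,\max_ix_i(0)\}$. Then $N\le s\le s(0)$ and $s\le N/(1-e^{-t})$. Put
$$u_k=s\Big(1+\frac1{4N^2}\sum_{l=k}^{N-1}l\Big)^{1/2}.$$
Since $r\ge1$, we have $\frac d{dt}\mu(u_k)=(1-s/N)/r(u_k)\ge1-s/N$. On a critical set with $k<N$,
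$$\sum_{i\in S}\frac d{dt}\mu(x_i)\le k-4(u_k^2-u_{k+1}^2)=k-\frac{ks^2}{N^2}\le k\Big(1-\frac sN\Big).$$
For $k=N$, the sum is $N-x_1\le N-s$. Thus $x_i\le u_1\le s\sqrt{9/8}$. This gives global existence and both upper bounds.

*Lower bound.* Now let $\dot s=\frac12s\,r(s/2)(1-s/N)$ with $s(0)=1$, so that $s$ increases to $N$. Put
$$u_k=s\Big(1-\tfrac12e^{-(k-1)/(2s)}\Big)\in[s/2,s].$$
The ratio $u_k/s$ is nonincreasing in $s$. Therefore
$$\frac d{dt}\mu(u_k)\le\frac{\dot s}{s\,r(s/2)}=\frac12\Big(1-\frac sN\Big).$$
Also $u_{k+1}-u_k\ge\frac14e^{-k/(2s)}$ and $u_{k+1}+u_k\ge s$, so
$$4(u_{k+1}^2-u_k^2)\ge se^{-k/(2s)}\ge s-k/2.$$
On a critical set, $x_i\le s$. For $k<N$ we obtain
$$\sum_{i\in S}\frac d{dt}\mu(x_i)\ge k-s+(s-k/2)=k/2.$$
For $k=N$, the sum is at least $N-s$. In both cases it is at least $\frac k2(1-s/N)$, and so $x_i\ge u_1=s/2$.

While $s\le N/2$, we have $\dot s\ge s\,r(s/2)/4$. Hence $s$ reaches $N/2$ by the time
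$$4\int_{1/2}^\infty\frac{d\sigma}{\sigma r(\sigma)}=4(1+\ln2)<7.\qquad∎$$

The other states lie in compact invariant sets, so the whole solution is global and bounded. On admissible states with $x_i\le2N$, the terms of (3a) have Lipschitz constants $O(N^2\ln^2N)$. Those of (3b)–(3d) are $O(N^2\ln N)$. It remains to bound the output error.

*Step 1: synchronization.* For $t\ge7$, Lemma 2 gives $\rho_i\ge8\ln N$ and $g_{ij}\ge16N^2\ln N$. Let $e$ be a complex vector with a zero entry, or a real vector with zero mean. Then $|e_i|\le\max_j|e_i-e_j|$. The Cauchy–Schwarz inequality along a path gives $\|e\|^2\le N^2\sum_{\{i,j\}}|e_i-e_j|^2$, where the sum is over edges. Thus
$$\sum_{\{i,j\}}g_{ij}|e_i-e_j|^2\ge16(\ln N)\|e\|^2.\tag{6}$$
For $e_i=\omega_i-\omega_1$, we have $e_1=0$ and $\frac d{dt}\|e\|^2=-2\sum_{\{i,j\}}g_{ij}|e_i-e_j|^2$. Since $\|e(7)\|\le2\sqrt N$,
$$|\omega_i-\omega_1|\le2\sqrt N\,N^{-16}<0.1\qquad(t\ge8).$$

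*Step 2: phases.* Call a maximal time interval on which $|\omega_1-\zeta^l|<0.85$ a *phase $l$*. Because $0.85<\sqrt3/2$, phases are disjoint. They recur in the order $1,2,3$ with period $2\pi$.

For $t\ge8$, every $\chi_l(\omega_i)$ vanishes outside phase $l$. Each complete phase $l$ contains an interval of length $0.8$ on which $|\omega_1-\zeta^l|\le0.4$. On that interval every $\chi_l(\omega_i)$ equals $1$.

*Step 3: one cycle.* Put $\eta=N^{-6}$, and consider any cycle whose phase 1 starts at or after $t=8$. Between phases, $p$ and $q$ are constant.

- In phase 1, only the first term of (3c) acts. At its end, $|p_i-b_i|\le N^{-6.4}\le\eta$.
- In phase 2, only the symmetric coupling acts, so the mean $\bar p$ is conserved. The norm $\|p-\bar p\mathbf 1\|$ does not increase, and by (6) it ends at most $\sqrt N\,N^{-12.8}\le\eta$. Hence $|p_i-F/N|\le2\eta$.
- In phase 3, $p_i$ is constant, and $q_i$ moves monotonically toward it and ends within $\eta$ of it.

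The first such cycle ends before $8+4\pi<21$. From then on $|q_i-F/N|\le3\eta$, because later cycles only move $q_i$ toward points within $2\eta$ of $F/N$. Likewise $|q_i^0-1/N|\le3\eta$. Therefore
$$|y_i-F|=\frac{|q_i-Fq_i^0|}{q_i^0}\le\frac{3\eta(N+1)}{1/N-3\eta}\le\frac13.$$
The last inequality is equivalent to $9N+12\le N^5$, which holds for $N\ge2$. ∎

### D. Proof of Theorem 3

The first lemma shows that the stores never fill. The second bounds the time of a broadcast. Both use Assumption 1.

**Lemma 3.** *Let $e_2,\dots,e_N>0$ be locally absolutely continuous on $[0,t_1)$, $t_1\le\infty$. Suppose that, for a constant $B>0$ and almost every $t$,*
$$\dot e_i\ge-B+\frac{d_i}{e_i}-\sum_{j\in\mathcal N_i\setminus\{1\}}\frac1{e_j}.$$
*Then the $e_i$ are bounded away from zero on $[0,t_1)$.*

*Proof.* Put $P_N=0$, $P_{N-1}=\max\{NB,\max_i1/e_i(0)\}$, and $P_k=NB+N^2P_{k+1}$ for $k<N-1$. Use the lower version of Lemma 1 with $J=\{2,\dots,N\}$ and $u_k=1/P_k$.

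Sum the hypothesis over a critical set $S$. The terms of edges within $S$ cancel. At least one edge leaves $S$ and contributes at least $P_k$. At most $N^2$ edges enter, each contributing at least $-P_{k+1}$. Hence
$$\sum_{i\in S}\dot e_i\ge-NB+P_k-N^2P_{k+1}\ge0,$$
and $e_i\ge1/P_1$. ∎

**Lemma 4.** *Let $A\ge N\Delta>0$ and $B\ge0$. Let $z_1,\dots,z_N\ge0$ be locally absolutely continuous on $[t_0,\infty)$, with $z_1\ge A$. Suppose that, for almost every $t$ and every $i\ne1$ with $z_i\le A$:*

- *$\dot z_i\ge-B$;*
- *$\dot z_i\ge N(A+B)$ if some $j\in\mathcal N_i$ has $z_j\ge\max\{z_i+\Delta,\,A-N\Delta\}$.*

*Then $z_i\ge A-N\Delta$ for all $i$ and all $t\ge t_0+1$.*

*Proof.* Put $A_k=A-(N-k)\Delta$. Start $u_1,\dots,u_{N-1}$ at zero. Raise them one at a time, in the order $u_{N-1},\dots,u_1$, at speed $NA$, stopping $u_k$ at $A_k$. This takes less than one time unit.

Use the lower version of Lemma 1 with $J=\{2,\dots,N\}$. A critical set has $\sum_{l\le k}u_l>0$, so every $u_l$ with $l>k$ has reached $A_l$. Thus $z_j\ge A_{k+1}$ for all $j\notin S$, the leader included, while $z_i\le A_k$ on $S$. Some edge enters $S$, so
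$$\sum_{i\in S}\dot z_i\ge N(A+B)-(k-1)B\ge NA\ge\sum_{l\le k}\dot u_l.$$
Hence $z_i\ge u_1$, and $u_1=A_1$ for $t\ge t_0+1$. ∎

*Step 1: existence and boundedness.* Work on the maximal interval of existence. Lemma 3 applies to $e_i=\frac14-m_i$ with $B=1+4N$. Hence the $f_i$ are bounded, and so is $m_1$. The maximum of the $n_i$ cannot increase while it exceeds $n_1$. Thus $n_i$ and $\dot n_i$ are bounded.

Lemma 3 now applies to $e_i=(4n_i)^{-2}-v_i$ with
$$B=1+16N\sup_{i,t}n_i^2+\sup_{i,t}\Big|\frac d{dt}(4n_i)^{-2}\Big|.$$
Hence the $w_i$ are bounded, and so is $v_1$. The maximum of the $y_i$ cannot increase while it exceeds $y_1$. The solution therefore stays in a compact set of admissible states and is global.

*Step 2: a size bound.* Let $Z=\sum_im_i$. The flows cancel, so $\dot Z=N-m_1\ge N-Z$. For $t\ge1$,
$$m_1\ge Z-N/4\ge N\big(1-e^{-1}-\tfrac14\big)\ge N/3,$$
and thus $n_1\ge2N$. Apply Lemma 4 to $n$ with $A=B=2N$ and $\Delta=1$. Its hypothesis holds because $5N^2-2N\ge4N^2$. We obtain $n_i\ge N$ for all $i$ and $t\ge2$.

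*Step 3: the leader's count.* Let $V=\sum_iv_i$ and $\varepsilon=1/(16N)$. For $t\ge2$, the capacities give $V-\varepsilon\le v_1\le V$. Since $\dot V=F-v_1^2$,
$$F-V^2\le\dot V\le F-(V-\varepsilon)_+^2.$$
Put $\tau=t-2$, $\alpha=\sqrt F\tanh(\sqrt F\tau)$ and $\beta=\sqrt F\coth(\sqrt F\tau)$, with $\beta=1/\tau$ if $F=0$. Both solve $\dot s=F-s^2$, starting from $0$ and $+\infty$ respectively. Scalar comparison gives $\alpha\le V\le\beta+\varepsilon$.

Because $\cosh s\ge\sinh s\ge s$ for $s\ge0$,
$$F-\tau^{-2}\le\alpha^2\le\beta^2\le F+\tau^{-2}.$$
For $t\ge5$ we have $\beta\le\sqrt{N+1/9}\le N-\frac12$. Therefore
$$|y_1-F|\le\tfrac19+\varepsilon(2\beta+\varepsilon)\le\tfrac19+\tfrac18<\tfrac14.$$

*Step 4: broadcast of the count.* Let $Y=\max_iy_i$ and $t>5$. Almost everywhere on $\{Y>F+\frac14\}$, the maximum is attained away from the leader and $\dot Y\le-Y^2$. Hence $Y\le\max\{F+\frac14,\,1/(t-5)\}$, which is at most $F+\frac13$ for $t\ge8$.

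If $F=0$, the lower bound follows from $y_i\ge0$. Otherwise apply Lemma 4 to $y$ with $t_0=5$, $A=F-\frac14$, $\Delta=1/(12N)$ and $B=N^2$. Its hypothesis holds because
$$24N^4\Delta-B=2N^3-N^2\ge N(N+N^2).$$
Thus $y_i\ge F-\frac13$ for $t\ge6$. ∎
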